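# How Many Factors Does Frequency Alignment Need? A Threshold for Dimension Expansion in Depth-Separable Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A depth-separable neural network summarizes the $S\ge2$ high-frequency observations in each of $Q$ sub-periods by $r_1$ factors, and then compresses each factor series separately to $r_2$ numbers. We determine how large $r_1$ must be for $r_2$ to stay bounded as $Q$ grows, up to a factor that tends to one as $S\to\infty$. The setting is uniform approximation, by networks of unrestricted size, of functions of one series in which at most $k$ sub-periods interact at a time.

If $r_1\ge 2Sk+1$, a Kolmogorov-type construction shows that $r_2=1$ and a linear final stage suffice. If $r_1\le k(2S-2-\log_2S)$, some polynomial targets require $r_2$ to grow linearly in $Q$ for any continuous final stage, and no $r_2$ suffices for a linear one. For $k\ge2$, the same lower bound holds for the rolling average of a generic kernel. The proof rests on a new theorem of Borsuk–Ulam type. That theorem also extends Sternfeld's lower bound on exact superpositions on a cube to approximation, with an additive loss of order $\log S$.

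## 1 Introduction

Before a quarterly variable can be forecast from daily data, the daily observations have to be turned into quarterly features. Two classical devices do this.

(i) **Stacking** keeps every observation as a separate regressor (Ghysels, 2016). Nothing is lost, but the number of features grows with the frequency ratio.

(ii) **Weighting**, as in MIDAS regression, keeps a few linear combinations (Ghysels et al., 2007). The number of features stays small, but nonlinear information may be lost.

Neural methods try to combine the two advantages (Lin and Michailidis, 2024; Brini and Seregina, 2026). The depth-separable neural network (DSNN) of Wang, Zhu and Li (2026), henceforth WZL, works in three stages. A network $g_1$ maps the $S$ observations of each sub-period to $r_1$ factors. A network $g_2$ maps the $Q$ values of each factor to $r_2$ numbers, one factor at a time. A network $g_3$ produces the forecast.

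WZL advocate *dimension expansion*, meaning $r_1>S$, as a way to capture nonlinearity. However, their uniform approximation bound (their Proposition 1) assumes that the regression function already has this three-stage form with the given $(r_1,r_2)$. It does not say how large these dimensions must be for a given kind of target. Stacking is the case $(r_1,r_2)=(S,Q)$ and loses nothing. Expansion can therefore improve expressiveness only by permitting a smaller $r_2$ or a simpler $g_3$. We ask how much expansion this takes.

The closest earlier results concern superpositions. Kolmogorov (1957) and Ostrand (1965) showed that $2S+1$ fixed continuous functions $\phi_a$ on an $S$-dimensional compact metric space represent every continuous function as $\sum_a\psi_a\circ\phi_a$. Sternfeld (1985) proved that $2S$ functions never suffice when $S\ge2$. His theorem concerns exact representation with a linear final stage, and gives no lower bound on approximation error.

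Other related results concern bottlenecks. Wagstaff et al. (2022) used the Borsuk–Ulam theorem to bound the latent dimension of sum-pooling networks. Abelson (1980) bounded the number of smooth real messages in a distributed computation. Babai et al. (1992) bounded discrete communication among parties who each miss one block of the input. In a DSNN the messages are merely continuous, and the first stage chooses what each party sees.

This paper makes three contributions.

First, for targets in which at most $k$ sub-periods interact at a time, we locate the threshold for $r_1$ at $(2+o(1))Sk$ as $S\to\infty$, uniformly in $k$. Above it, $r_2=1$ suffices. Below it, $r_2$ must be of order $Q$, which is the order needed by stacking. The upper bound is a routine adaptation of Kolmogorov's theorem, and the lower bound is the main result.

Second, for $k\ge2$ the lower bound holds for an open and dense set of stationary targets. It therefore limits any extension of WZL's approximation bound beyond their well-specified class, however deep or wide the networks are.

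Third, we show that any $2S-2-\log_2S$ or fewer continuous functions on a ball in $\mathbb R^S$ fail to distinguish two small, well-separated point sets. The Borsuk–Ulam theorem gives this for only $S-1$ functions. To our knowledge, the resulting lower bound for approximate superpositions is also new.

Section 2 defines the classes, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix. We write $[m]=\{1,\dots,m\}$ and $I=[-1,1]$. The uniform norm is $\|\cdot\|_\infty$, and $C(X)$ is the space of continuous real functions on $X$. Balls and Lipschitz constants are Euclidean unless stated otherwise.

## 2 Methodology

### 2.1 Data and Model Settings

Consider one high-frequency series during one low-frequency period, and write it as $\mathbf h=(\mathbf h_1,\dots,\mathbf h_Q)\in(I^S)^Q$. We assume $S\ge2$ throughout. The aim is to approximate a scalar regression function $m_0(\mathbf h)$.

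**Definition 1 (Interaction order).** For $1\le k\le Q$, the class $\mathcal V_k$ consists of the functions
$$
m_0(\mathbf h)=\sum_{J\subseteq[Q],\,|J|=k}F_J\big((\mathbf h_q)_{q\in J}\big),\qquad F_J\in C\big((I^S)^k\big).
$$

MIDAS sums and realized variances have order one. Realized autocovariances have order at most two, and Volterra polynomials of degree $k$ have order at most $k$. The basic stationary example is the rolling average of a kernel $F$,
$$
m_{F,Q}(\mathbf h)=\frac1{Q-k+1}\sum_{q=1}^{Q-k+1}F(\mathbf h_q,\dots,\mathbf h_{q+k-1}).
\tag{2.1}
$$

### 2.2 Depth-Separable Classes

Write $g_1=(\phi_1,\dots,\phi_{r_1}):I^S\to\mathbb R^{r_1}$, and call each index $a\in[r_1]$ a *channel*. Given $g_2:\mathbb R^Q\to\mathbb R^{r_2}$ and $g_3:\mathbb R^{r_1r_2}\to\mathbb R$, the DSNN computes
$$
\mathbf z_a(\mathbf h)=g_2\big(\phi_a(\mathbf h_1),\dots,\phi_a(\mathbf h_Q)\big),\qquad
m(\mathbf h)=g_3\big(\mathbf z_1(\mathbf h),\dots,\mathbf z_{r_1}(\mathbf h)\big).
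\tag{2.2}
$$

**Definition 2 (Approximation errors).** Let $\mathcal E(m_0;r_1,r_2)$ be the infimum of $\|m-m_0\|_\infty$ over all $m$ of the form (2.2) with continuous $g_1,g_2,g_3$. Let $\mathcal E_{\rm lin}(m_0;r_1,r_2)$ be the same infimum with $g_3$ affine.

ReLU networks are continuous and approximate all continuous maps on compact sets (Leshno et al., 1993). Both infima are therefore unchanged if the nonlinear stages must be ReLU networks of unrestricted size. They are also unchanged if the network receives further series or lags, as in WZL, because those inputs can be frozen or ignored.

## 3 Theoretical Properties

Proposition 1 gives the construction. Proposition 2 is the topological result behind the lower bounds, and Proposition 3 applies it to stationary targets. Theorem 1 then states the threshold.

**Proposition 1 (Sufficient expansion).** Let $k\ge1$ and $r_1\ge2Sk+1$. There is a continuous $g_1$, depending only on $(S,k,r_1)$, with the following property. For every $Q\ge k$ and $m_0\in\mathcal V_k$, some continuous $g_2:\mathbb R^Q\to\mathbb R$ satisfies
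$$
m_0(\mathbf h)=\sum_{a=1}^{r_1}g_2\big(\phi_a(\mathbf h_1),\dots,\phi_a(\mathbf h_Q)\big)\quad\text{for all }\mathbf h.
$$

For the converse, let $\alpha(N)$ be the number of ones in the binary expansion of $N$, and put
$$
\ell=\lfloor\log_2(S-1)\rfloor+1,\qquad n=2^{\ell-1}\le S-1,\qquad d_i=\Big\lfloor\frac{S-1}{2^{i-1}}\Big\rfloor\ge1\quad(i\in[\ell]).
$$
By Legendre's formula,
$$
\rho(S):=\sum_{i=1}^{\ell}d_i=2S-2-\alpha(S-1)\ \ge\ 2S-2-\log_2S.
\tag{3.1}
$$
Assign to each $a\in[\rho(S)]$ a level $i(a)\in[\ell]$, so that level $i$ is used $d_i$ times.

Let $G=\{-1,1\}^\ell$ be the group under coordinatewise multiplication, and let $\chi(v)=v_1\cdots v_\ell$. Let $e_i\in G$ have its only negative entry in place $i$. A *configuration* in a closed ball $B\subset\mathbb R^S$ of radius $R$ is a map $x:G\to B$. It is *separated* if $\|x(v)-x(v')\|_2\ge R/n$ for all $v\ne v'$.

**Proposition 2 (Indistinguishable point sets).** Let $\phi_1,\dots,\phi_{\rho(S)}\in C(B)$.

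(i) There is a separated configuration $x$ with $\phi_a(x(v))=\phi_a(x(e_{i(a)}v))$ for all $a$ and $v$.

(ii) For every $\eta>0$, there is a continuous path of configurations $(x_\tau)_{\tau\in[0,1]}$ such that $x_0$ is constant, $x_1$ is separated, and
$$
\big|\phi_a(x_\tau(v))-\phi_a(x_\tau(e_{i(a)}v))\big|\le\eta\quad\text{for all }a,v,\tau.
\tag{3.2}
$$

In part (i), every $\phi_a$ takes the same values, with multiplicity, on the $n$ points with $\chi=1$ as on the $n$ points with $\chi=-1$. This defeats a linear final stage. The path in part (ii) is needed to defeat a nonlinear one.

**Corollary 1 (Approximate superpositions).** Given $\phi_1,\dots,\phi_r\in C(I^S)$, let $\mathcal A=\{\sum_a\psi_a\circ\phi_a:\psi_a\in C(\mathbb R)\}$.

(i) If $r\le\rho(S)$, some 1-Lipschitz function has uniform distance at least $1/(2S-2)$ from $\mathcal A$.

(ii) If $r=2S$, then for every $\epsilon>0$ the $\phi_a$ can be chosen so that every 1-Lipschitz function is within $\epsilon$ of $\mathcal A$.

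Part (ii) shows that Sternfeld's number $2S+1$ does not carry over unchanged to approximation. Part (i) shows that it drops by only $O(\log S)$.

**Proposition 3 (Lower bound for generic kernels).** Let $k\ge2$. There is an open dense set $\mathcal U\subset C((I^S)^k)$ with the following property. For each $F\in\mathcal U$ there is $c_F>0$ such that, for all $Q\ge k$, $r_1\le k\rho(S)$ and $r_2\ge1$,
$$
\mathcal E(m_{F,Q};r_1,r_2)\ge c_F-\|F\|_\infty\frac{(2S)^kr_1r_2}{Q-k+1},
\qquad
\mathcal E_{\rm lin}(m_{F,Q};r_1,r_2)\ge c_F.
$$
For every sufficiently large $D$, the set $\mathcal U$ contains Lebesgue-almost every polynomial of degree at most $D$.

All three stages may be tailored to $F$ in this result. Now let $r^*(S,k)$ be the least $r_1$ for which some fixed $r_2$ gives $\mathcal E(m_0;r_1,r_2)=0$ for all $Q\ge k$ and all $m_0\in\mathcal V_k$.

**Theorem 1 (Expansion threshold).** Let $S\ge2$ and $k\ge1$.

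(i) If $r_1\ge2Sk+1$, then $\mathcal E_{\rm lin}(m_0;r_1,1)=0$ for all $Q\ge k$ and $m_0\in\mathcal V_k$.

(ii) There are constants $c>0$, $D$ and $Q_0$, depending only on $(S,k)$, with the following property. For every $Q\ge Q_0$ there is a polynomial $m_0\in\mathcal V_k$ of degree at most $D$, with $\|m_0\|_\infty\le1$, such that for all $r_1\le k\rho(S)$ and $r_2\ge1$,
$$
\mathcal E(m_0;r_1,r_2)\ge c-\frac{(2S)^kr_1r_2}{Q-k+1},
\qquad
\mathcal E_{\rm lin}(m_0;r_1,r_2)\ge c.
$$

Consequently,
$$
k\,(2S-2-\log_2S)\ <\ r^*(S,k)\ \le\ 2Sk+1.
$$

For fixed $(S,k)$ and $S\le r_1\le k\rho(S)$, the smallest adequate $r_2$ is thus of exact order $Q$, since $r_2=Q$ always suffices. Expansion in this range saves only a factor that does not grow with $Q$. At $r_1=2Sk+1$ the requirement has fallen to $r_2=1$. For example, with $S=20$ trading days per month and pairwise interactions, $71\le r^*\le81$.

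Taking $k=Q\ge2$ in Propositions 1 and 3 also gives a result on universality. With a linear final stage, DSNNs are dense in $C((I^S)^Q)$ if $r_1\ge2SQ+1$. They are not dense for any $r_2$ if $r_1\le Q\rho(S)$.

The next result shows that smooth stages generally cannot give the exact representation in Proposition 1. Its proof is a rank argument in the manner of Abelson (1980).

**Proposition 4 (Smooth representations).** Let $k\ge2$ and let $F$ be twice continuously differentiable. Suppose that at some interior point $(\mathbf c,\dots,\mathbf c)$,
$$
\frac{\partial^2F}{\partial h_{1,1}\partial h_{k,2}}\ne\frac{\partial^2F}{\partial h_{1,2}\partial h_{k,1}}.
$$
If $m_{F,Q}$ has the form (2.2) with twice continuously differentiable $g_1,g_2,g_3$, then $r_1r_2\ge(Q-k+1)/2$.

**Remark 1 (Prediction error).** Suppose that $\mathbf h$ has a density bounded below by $p_0>0$, that $m_0$ is Lipschitz, and that $\mathcal E=\mathcal E(m_0;r_1,r_2)>0$. Under the spectral-norm bounds in Assumption 1(iii) of WZL, $m-m_0$ is $M$-Lipschitz in the maximum norm, with $M$ independent of depth and width. Hence $|m-m_0|\ge\mathcal E/2$ on a cube of side $\delta=\min\{1,\mathcal E/(2M)\}$. Every fitted DSNN then has excess risk at least $p_0\delta^{SQ}\mathcal E^2/4$, at every sample size. This constant is small, but it rules out consistency.

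## 4 Conclusion and Discussion

Dimension expansion has a threshold effect in depth-separable alignment. About $2Sk$ first-stage factors are necessary and sufficient to approximate all interactions of order $k$ with a second-stage dimension that does not grow with the frequency ratio.

Three limitations remain. First, the two bounds on $r^*(S,k)$ differ by $O(k\log S)$, and the exact value is open. Second, the bound for a nonlinear final stage is informative only when $Q$ is large relative to $S$ and $k$, whereas the linear bound in Proposition 3 holds for every $Q\ge k$. Third, Proposition 1 gives no bound on network size. It would be useful to know how many factors give approximation with networks of size polynomial in the inverse error.

# Appendix

## A.1 Proofs of Main Results

Two auxiliary lemmas are given in Section A.2. Lemma A.2 depends only on Proposition 2 and Lemma A.1.

### A.1.1 Proof of Proposition 1

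We follow the Baire category proof of Kolmogorov's theorem by Hedberg (1971) and Kahane (1975). Put $N=Sk$, $r=2N+1$ and $\beta=(4N+1)/(4N+2)$. For $\phi\in C(I^S)^r$ and $\psi\in C(\mathbb R^k)^r$, write
$$
T_\phi\psi=\sum_{a=1}^r\psi_a\big(\phi_a(\mathbf h_1),\dots,\phi_a(\mathbf h_k)\big).
$$
For $F\in C((I^S)^k)$ with $\|F\|_\infty=1$, let $\mathcal O_F$ be the set of $\phi$ for which some $\psi$ satisfies $\max_a\|\psi_a\|_\infty\le1/r$ and $\|F-T_\phi\psi\|_\infty<\beta$. This set is open. We show that it is dense.

For $t>0$, the sets
$$
\mathrm{Gap}_a=\bigcup_{j\in\mathbb Z}\big(t(rj+a),\,t(rj+a+\tfrac12)\big),\qquad a\in[r],
\tag{A.1}
$$
have disjoint closures. The points of $I^S$ with no coordinate in $\mathrm{Gap}_a$ form finitely many disjoint closed boxes of side at most $rt$. Given $\phi$, taking $t$ small lets us change $\phi_a$ by an arbitrarily small amount so that it is constant on each box, with different values on different boxes.

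Different products of $k$ boxes are then sent to different points of $\mathbb R^k$. At each such point, let $\psi_a$ equal $F/r$ evaluated somewhere in the corresponding product. Extend $\psi_a$ continuously with $\|\psi_a\|_\infty\le1/r$.

An input has $N$ coordinates, so it meets the gaps of at most $N$ channels. Therefore $\|F-T_\phi\psi\|_\infty\le2N/r+o(1)<\beta$ as $t\to0$, which proves density.

By Baire's theorem, one $\phi$ lies in $\mathcal O_F$ for a countable dense set of unit-norm $F$. Thus every $F$ admits a $\psi$ with
$$
\max_a\|\psi_a\|_\infty\le\|F\|_\infty/r,\qquad \|F-T_\phi\psi\|_\infty\le\tfrac{1+\beta}2\|F\|_\infty.
$$
Applying this to successive residuals and summing the uniformly convergent series gives $F=T_\phi\psi$ for some continuous $\psi$.

Add constants to the $\phi_a$ so that their ranges are disjoint compact intervals $U_a$. Write each term of $m_0$ as $F_J=T_\phi\psi^J$. On the cube $U_a^Q$ set $g_2(u)=\sum_J\psi_a^J((u_q)_{q\in J})$. If $r_1>r$, make the extra channels constant outside these intervals, and set $g_2=0$ at the corresponding points. Tietze's theorem extends $g_2$ to $\mathbb R^Q$. ∎

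### A.1.2 Proof of Proposition 2

Part (i) follows from part (ii) by letting $\eta\to0$, since separated configurations form a compact set. For part (ii) we use the known epicycle model of configurations (see Blagojević et al., 2021) and the standard method of counting zeros modulo two (see Musin, 2012).

**Step 1: configurations.** A *node* is a pair $(i,u)$ with $i\in[\ell]$ and $u\in\{-1,1\}^{\ell-i}$. There are $2^\ell-1$ nodes. Let $E$ be the product of spheres whose elements $\xi$ assign a unit vector $\xi_i(u)\in\mathbb R^S$ to each node. Let $\mathbf c$ be the centre of $B$, write $v_{>i}=(v_{i+1},\dots,v_\ell)$, and define
$$
x_{\lambda,\xi}(v)=\mathbf c+\lambda R\sum_{i=1}^\ell2^{i-1-\ell}\,v_i\,\xi_i(v_{>i}),\qquad\lambda\in[0,1].
$$
These points lie in $B$, and $x_{0,\xi}$ is constant. If $i$ is the last place where $v$ and $v'$ differ, then
$$
\|x_{1,\xi}(v)-x_{1,\xi}(v')\|_2\ge R\,2^{1-\ell}\Big(2^{i-1}-\sum_{j<i}2^{j-1}\Big)=R/n.
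$$
So $x_{1,\xi}$ is separated.

The group $G$ acts on $E$ by $(g\xi)_i(u)=g_i\,\xi_i(g_{>i}u)$, and $x_{\lambda,g\xi}(v)=x_{\lambda,\xi}(gv)$. The action is free: if $i$ is the last place with $g_i=-1$, then $(g\xi)_i=-\xi_i$.

**Step 2: equations.** At level $i$ there are $d_i2^{i-1}\le S-1$ pairs $(a,A)$ with $i(a)=i$ and $A\subseteq[i-1]$. Give them distinct labels $s\in[S-1]$, and let $A(i,s)$ be the set carrying label $s$. For unused labels put $A(i,s)=\emptyset$. Since $d_i\ge1$, every subset of $[i-1]$ occurs.

Write $w_A=\prod_{j\in A}w_j$. For the label $s$ of $(a,A)$, define
$$
\Psi_{i,u,s}(\lambda,\xi)=\sum_{w\in\{-1,1\}^i}w_i\,w_A\,\phi_a\big(x_{\lambda,\xi}(w,u)\big),
$$
and put $\Psi_{i,u,s}=0$ for unused labels. For fixed $a$ and $u$, these are the unnormalized Walsh coefficients of the function
$$
w'\mapsto\phi_a(x_{\lambda,\xi}(w',1,u))-\phi_a(x_{\lambda,\xi}(w',-1,u))
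$$
on $\{-1,1\}^{i-1}$. By Walsh inversion, $\max|\Psi_{i,u,s}|\le\eta$ implies the inequalities (3.2).

Let $W$ be the vector space with coordinates indexed by the triples $(i,u,s)$, with the action
$$
(gz)_{i,u,s}=g_i\,g_{A(i,s)}\,z_{i,\,g_{>i}u,\,s}.
$$
A change of variable in the sum shows that $\Psi(\lambda,\cdot):E\to W$ is equivariant. Moreover, $\dim W=(S-1)(2^\ell-1)=\dim E$.

**Step 3: an equivariant map with one orbit of zeros.** Fix $(i,u,s)$ and write $A=A(i,s)$. For $j<i$ and $\epsilon=\pm1$, let $\sigma_j(\epsilon,u)$ be the average of the $S$-th coordinate of $\xi_j(w,\epsilon,u)$ over $w\in\{-1,1\}^{i-1-j}$. Put $P_\epsilon=\prod_{j\in A}\sigma_j(\epsilon,u)$, and let $\xi_i(u)_s$ denote the $s$-th coordinate of $\xi_i(u)$. Define
$$
\Theta_{i,u,s}(\xi)=\xi_i(u)_s\,(P_++P_-)+(P_+-P_-).
$$
Replacing $\xi$ by $g\xi$ changes $\sigma_j(\epsilon,u)$ to $g_j\sigma_j(g_i\epsilon,g_{>i}u)$. Both summands therefore acquire the factor $g_ig_A$, with $u$ replaced by $g_{>i}u$. So $\Theta:E\to W$ is smooth and equivariant.

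Suppose that $\Theta(\xi)=0$, and let $\mathbf e=(0,\dots,0,1)\in\mathbb R^S$. We claim that for every node $(i,u)$ there are signs $t_1,\dots,t_i$ such that
$$
\xi_j(w,u)=t_j\mathbf e\quad\text{for all }j\le i\text{ and }w\in\{-1,1\}^{i-j}.
$$

For $i=1$ this follows from $\Theta_{1,u,s}=2\xi_1(u)_s$ for $s\in[S-1]$. For $i>1$, induction gives signs $t_j^\epsilon=\sigma_j(\epsilon,u)$ for the two nodes $(i-1,(\epsilon,u))$. If $t_j^+\ne t_j^-$, a label with $A=\{j\}$ gives $\Theta_{i,u,s}=\pm2$, a contradiction. So the signs agree. Then $\Theta_{i,u,s}=\pm2\xi_i(u)_s$ for all $s\in[S-1]$, and hence $\xi_i(u)=\pm\mathbf e$. This proves the claim.

The zeros of $\Theta$ are thus exactly the points with $\xi_i(u)=t_i\mathbf e$ for some $t\in G$. They form one orbit. Near each zero, the numbers $\xi_i(u)_s$ with $s\le S-1$ are local coordinates on $E$, and $\Theta_{i,u,s}=\pm2\xi_i(u)_s$ up to terms of second order. So every zero is nondegenerate.

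**Step 4: continuation.** Equivariant maps $E\to W$ are sections of the vector bundle $(E\times W)/G$ over the closed manifold $E/G$, whose rank equals the dimension of the base. All smooth sections transverse to the zero section have the same number of zeros modulo two (Hirsch, 1976, Chapter 5). By Step 3, this number is odd.

Approximate $\Psi$ within $\eta$ by a smooth section over $[0,1]\times E/G$ that is transverse to zero, as are its restrictions to the two ends. Its zero set is a compact one-dimensional manifold whose boundary consists of the zeros at the ends. There is an odd number of these at $\lambda=0$, so some arc joins $\lambda=0$ to $\lambda=1$.

Lift this arc to a path $(\lambda(\tau),\xi(\tau))$ in $[0,1]\times E$. Along it, $\max|\Psi_{i,u,s}|\le\eta$. The path $x_\tau=x_{\lambda(\tau),\xi(\tau)}$ has the required properties. ∎

### A.1.3 Proof of Corollary 1

(i) Add constant functions until there are $\rho(S)$ functions, and apply Proposition 2(i) in the unit ball. The values $f(x(v))=\chi(v)/(2n)$ extend to a 1-Lipschitz function on $I^S$. The functional $f\mapsto|G|^{-1}\sum_v\chi(v)f(x(v))$ has norm one and vanishes on $\mathcal A$. Its value at $f$ is $1/(2n)\ge1/(2S-2)$.

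(ii) Write points as $(\mathbf x,y)\in I^{S-1}\times I$, and fix $\delta\in(0,1/2]$. Use (A.1) with $r=S$, taking $t$ so small that the resulting boxes $C_{a,j}\subset I^{S-1}$ have diameter at most $\delta$. Choose a point $\mathbf x_{a,j}$ in each box.

Each $\mathbf x$ has $S-1$ coordinates, so $\min_s\operatorname{dist}(x_s,\mathrm{Gap}_a)>0$ for some $a$. Normalizing these functions gives a partition of unity $\pi_1,\dots,\pi_S$, with $\pi_a$ supported on $\bigcup_jC_{a,j}$.

Let $\phi_a$ be continuous and equal to $3j+y$ on $C_{a,j}\times I$, and let $\phi_{S+a}=\phi_a+\delta\pi_a$. Given a 1-Lipschitz $f$, choose $\psi_a\in C^1(\mathbb R)$ with
$$
\psi_a'(3j+u)=f(\mathbf x_{a,j},\min\{u,1\}),\qquad u\in[-1,3/2].
$$
By the mean value theorem, $(\psi_a\circ\phi_{S+a}-\psi_a\circ\phi_a)/\delta$ differs from $\pi_af$ by at most $2\delta\pi_a$. Summing over $a$ gives error at most $2\delta$. ∎

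### A.1.4 Proof of Proposition 3

For configurations $x^1,\dots,x^k$, define the contrast
$$
\kappa(F;x^1,\dots,x^k)=|G|^{-k}\sum_{v^1,\dots,v^k\in G}\chi(v^1)\cdots\chi(v^k)\,F\big(x^1(v^1),\dots,x^k(v^k)\big).
\tag{A.2}
$$
It is linear in $F$, and $|\kappa|\le\|F\|_\infty$.

Since $k\ge2$, we can choose an integer $p$ with $p^{k-1}>2nSk$. Fix disjoint closed balls $B_1,\dots,B_p\subset I^S$. Let $\mathcal P$ be the compact set of families $x=(x^{j,b})_{j\in[k],\,b\in[p]}$ in which $x^{j,b}$ is a separated configuration in $B_b$. Put
$$
c(F)=\min_{x\in\mathcal P}\ \max_{(b_1,\dots,b_k)\in[p]^k}\big|\kappa(F;x^{1,b_1},\dots,x^{k,b_k})\big|,
\qquad \mathcal U=\{F:c(F)>0\}.
$$
The function $c$ is 1-Lipschitz, so $\mathcal U$ is open. For $F\in\mathcal U$, apply Lemma A.2 with every $F_q$ equal to $F/\|F\|_\infty$. Since $|\mathcal Q|\ge(Q-k+1)/(k+1)$ there, both bounds follow with $c_F=c(F)/(k+1)$.

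It remains to prove genericity. Let $\Pi_D$ be the space of polynomials of degree at most $D$, where $D\ge k(2np-1)$. Let $\mathcal X\supset\mathcal P$ be the open subset of $\mathbb R^{2nSkp}$ on which, for each $j$, the $2np$ points $x^{j,b}(v)$ are distinct.

For $x\in\mathcal X$, the linear map sending $F\in\Pi_D$ to its $p^k$ contrasts is onto. Indeed, given $(b_1,\dots,b_k)$, choose for each $j$ a polynomial of degree at most $2np-1$ that equals one at $x^{j,b_j}(1,\dots,1)$ and zero at the other points $x^{j,b}(v)$. The tensor product of these polynomials has exactly one nonzero contrast, the one indexed by $(b_1,\dots,b_k)$.

Hence the pairs $(F,x)\in\Pi_D\times\mathcal X$ at which all contrasts vanish form a smooth manifold of dimension
$$
\dim\Pi_D+2nSkp-p^k<\dim\Pi_D.
$$
Its projection to $\Pi_D$ has Lebesgue measure zero and contains $\Pi_D\setminus\mathcal U$. Density of $\mathcal U$ now follows from the Stone–Weierstrass theorem. ∎

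### A.1.5 Proof of Theorem 1

Part (i) follows from Proposition 1. For $k\ge2$, part (ii) follows from Proposition 3 with any polynomial $F\in\mathcal U$ scaled to have norm one.

Let $k=1$, and list the monomials on $\mathbb R^S$ of degree at most $2n-1$ as $P_1,\dots,P_L$. Their span interpolates arbitrary values at $2n$ distinct points. By compactness, there is $c_0>0$ such that $\max_j|\kappa(P_j;x)|\ge c_0$ for every separated configuration $x$ in the unit ball.

Let $F_1,F_3,F_5,\dots$ run cyclically through these monomials, and let $F_q=0$ for even $q$. If $Q\ge2L$, each monomial occurs at least $Q/(4L)$ times among $F_1,\dots,F_Q$. Lemma A.2, applied with the unit ball alone, gives part (ii) with $c=c_0/(4L)$.

Finally, letting $Q\to\infty$ with $r_2$ fixed shows that $r^*(S,k)>k\rho(S)$. Now use (3.1). ∎

### A.1.6 Proof of Proposition 4

Let $\mathbf H$ be the Hessian of $m_{F,Q}$ at $(\mathbf c,\dots,\mathbf c)$. Define the $Q\times Q$ matrix $\mathbf A$ by
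$$
A_{q,q'}=H_{(q,1),(q',2)}-H_{(q,2),(q',1)}.
$$
By (2.1), $A_{q,q'}=0$ when $q'-q\ge k$, and $A_{q,q+k-1}\ne0$. So $\mathbf A$ has an invertible triangular submatrix of order $Q-k+1$.

The chain rule applied to (2.2) gives $\mathbf H=\mathbf H_1+\mathbf H_2$. Here $\mathbf H_1$ factors through the Hessian of $g_3$ and has rank at most $r_1r_2$. The matrix $\mathbf H_2$ is a linear combination of the Hessians of the coordinates of the $\mathbf z_a$.

Every $S\times S$ block of $\mathbf H_2$ is a linear combination of the symmetric matrices $\nabla\phi_a(\mathbf c)\nabla\phi_a(\mathbf c)^\top$ and $\nabla^2\phi_a(\mathbf c)$. So $\mathbf H_2$ contributes nothing to $\mathbf A$. Thus $\mathbf A$ is a difference of two submatrices of $\mathbf H_1$, and its rank is at most $2r_1r_2$. ∎

## A.2 Auxiliary Lemmas

**Lemma A.1 (Özaydin, 1987; Volovikov, 1996).** Let $H$ be a finite product of groups of order two, acting on a $(\nu-1)$-connected finite cell complex $\mathcal K$. Let $W$ be a real representation of $H$ of dimension $\nu\ge1$ with no nonzero fixed vector. Then every continuous equivariant map $\mathcal K\to W$ has a zero.

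The next lemma turns Proposition 2 into a lower bound on $r_2$. Its alternating sum over a cube is modelled on the argument of Babai et al. (1992), with Lemma A.1 taking the place of their Cauchy–Schwarz estimate.

**Lemma A.2.** Let $Q\ge k\ge1$, and let
$$
m_0(\mathbf h)=\frac1{Q-k+1}\sum_{q=1}^{Q-k+1}F_q(\mathbf h_q,\dots,\mathbf h_{q+k-1}),
$$
where the $F_q$ are continuous and $\|F_q\|_\infty\le1$. Put $\mathcal Q=\{q\in[Q-k+1]:q\equiv1\bmod(k+1)\}$. Fix closed balls $B_1,\dots,B_p\subset I^S$, and let $\mathcal P$ be the set of families $(x^{j,b})_{j\in[k],\,b\in[p]}$ with $x^{j,b}$ separated in $B_b$. With $\kappa$ as in (A.2), define
$$
\Lambda=\min_{x\in\mathcal P}\ \max_{(b_1,\dots,b_k)\in[p]^k}\ \sum_{q\in\mathcal Q}\big|\kappa(F_q;x^{1,b_1},\dots,x^{k,b_k})\big|.
$$
If $r_1\le k\rho(S)$, then
$$
\mathcal E(m_0;r_1,r_2)\ge\frac{\Lambda-(2n)^kr_1r_2}{Q-k+1},
\qquad
\mathcal E_{\rm lin}(m_0;r_1,r_2)\ge\frac{\Lambda}{Q-k+1}.
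$$

**Proof.** Fix $m$ of the form (2.2), and fix $\eta>0$. Below, $o(1)$ denotes a quantity that tends to zero with $\eta$. It is controlled by the moduli of continuity of $g_2$ and $g_3$ on fixed compact sets, uniformly in all other choices.

**Step 1: one window.** Divide the channels into $k$ groups of size at most $\rho(S)$. Apply Proposition 2(ii) to each group in each ball, adding constant functions if necessary. By the definition of $\Lambda$, we can select one path $x^j_\tau$ for each group $j$ so that
$$
\sum_{q\in\mathcal Q}|\kappa_q(1)|\ge\Lambda,\qquad\text{where }\ \kappa_q(\tau)=\kappa(F_q;x_\tau^1,\dots,x_\tau^k).
$$

Let $\Gamma=G^k$. For $\mathbf v=(v^1,\dots,v^k)\in\Gamma$, put
$$
\chi(\mathbf v)=\prod_j\chi(v^j),\qquad X_\tau(\mathbf v)=\big(x_\tau^1(v^1),\dots,x_\tau^k(v^k)\big).
$$
For a channel $a$ in group $j$, let $\mathbf e_a\in\Gamma$ flip the coordinate of $v^j$ assigned to that channel in (3.2). Then $\chi(\mathbf e_a)=-1$. In each of the $k$ positions, the values of $\phi_a$ on $X_\tau(\mathbf v)$ and $X_\tau(\mathbf e_a\mathbf v)$ differ by at most $\eta$.

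For each $q\in\mathcal Q$, choose $\mathbf u_q\in\Gamma$ with $\chi(\mathbf u_q)\kappa_q(1)=|\kappa_q(1)|$.

**Step 2: a family of inputs.** Let $H=\ker\chi\subset\Gamma$. Let $\Delta$ be the simplex of probability vectors on $H$, on which $H$ acts by translation. For $\pi\in\Delta$, let $\gamma(\pi)$ be the position of a largest entry. Let $\tau(\pi)$ be the largest entry minus the second largest, with $\tau=1$ if $|H|=1$.

For $\boldsymbol\pi\in\Delta^{\mathcal Q}$ and $\mathbf v\in\Gamma$, define an input $\mathbf h(\boldsymbol\pi,\mathbf v)$ as follows. For each $q\in\mathcal Q$, fill the sub-periods $q,\dots,q+k-1$ with
$$
X_{\tau(\pi_q)}\big(\mathbf u_q\,\gamma(\pi_q)\,\mathbf v\big).
$$
These windows are disjoint. Set all other sub-periods to zero.

This input is well defined and continuous in $\boldsymbol\pi$, because $\gamma$ is unique and locally constant where $\tau>0$, while $X_0$ is constant. For $g\in H$, it satisfies $\mathbf h(g\boldsymbol\pi,\mathbf v)=\mathbf h(\boldsymbol\pi,g\mathbf v)$. By Step 1,
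$$
\mathbf z_a(\mathbf h(\boldsymbol\pi,\mathbf v))-\mathbf z_a(\mathbf h(\boldsymbol\pi,\mathbf e_a\mathbf v))=o(1).
\tag{A.3}
$$

**Step 3: the contrast of the target.** Define
$$
\mathcal L_{\boldsymbol\pi}(f)=|\Gamma|^{-1}\sum_{\mathbf v\in\Gamma}\chi(\mathbf v)f(\mathbf h(\boldsymbol\pi,\mathbf v)),
$$
so that $|\mathcal L_{\boldsymbol\pi}(f)|\le\|f\|_\infty$.

The variable $v^j$ affects only sub-periods congruent to $j$ modulo $k+1$. A window starting at $q\notin\mathcal Q$ misses one of the residues $1,\dots,k$, so its term has zero contrast. The term $F_q$ with $q\in\mathcal Q$ has contrast $\chi(\mathbf u_q)\kappa_q(\tau(\pi_q))$. This equals $|\kappa_q(1)|$ if $\pi_q$ is a vertex of $\Delta$, and is at least $|\kappa_q(1)|-2$ otherwise. Therefore
$$
\mathcal L_{\boldsymbol\pi}(m_0)\ge\frac{\Lambda-2\,\#\{q:\pi_q\text{ is not a vertex}\}}{Q-k+1}.
\tag{A.4}
$$

Suppose that $g_3$ is affine. Pairing $\mathbf v$ with $\mathbf e_a\mathbf v$ in channel $a$ and using (A.3) gives $\mathcal L_{\boldsymbol\pi}(m)=o(1)$. Take every $\pi_q$ to be a vertex and let $\eta\to0$. This proves the bound on $\mathcal E_{\rm lin}$.

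**Step 4: a nonlinear final stage.** Put $\mathbf Z=(\mathbf z_1,\dots,\mathbf z_{r_1})$. Let $W$ be the space of maps $H\to\mathbb R^{r_1r_2}$ with sum zero, under the translation action. It has no nonzero fixed vector. Its dimension $\nu=r_1r_2(|H|-1)$ satisfies $2\nu\le(2n)^kr_1r_2$.

Let $\mathcal K$ be the $\nu$-skeleton of the polytope $\Delta^{\mathcal Q}$. It is $H$-invariant and $(\nu-1)$-connected. At each of its points, at most $\nu$ of the $\pi_q$ fail to be vertices.

Send $\boldsymbol\pi\in\mathcal K$ to the function $\mathbf v\mapsto\mathbf Z(\mathbf h(\boldsymbol\pi,\mathbf v))$ on $H$, minus its mean. This map into $W$ is continuous and equivariant. By Lemma A.1 it has a zero $\boldsymbol\pi$; when $\nu=0$, any vertex serves. Thus $\mathbf Z(\mathbf h(\boldsymbol\pi,\mathbf v))$ takes a single value $\mathbf Z^*$ for $\mathbf v\in H$.

If $\mathbf v\notin H$, then $\mathbf e_a\mathbf v\in H$ for every channel $a$. Applying (A.3) channel by channel gives $\mathbf Z(\mathbf h(\boldsymbol\pi,\mathbf v))=\mathbf Z^*+o(1)$ on all of $\Gamma$. Hence $\mathcal L_{\boldsymbol\pi}(m)=o(1)$, and (A.4) yields
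$$
\|m_0-m\|_\infty\ge\mathcal L_{\boldsymbol\pi}(m_0-m)\ge\frac{\Lambda-2\nu}{Q-k+1}-o(1).
$$
Letting $\eta\to0$ completes the proof. ∎

## References

Abelson, H. (1980). Lower bounds on information transfer in distributed computations. *Journal of the ACM* 27, 384–392.

Babai, L., Nisan, N. and Szegedy, M. (1992). Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *Journal of Computer and System Sciences* 45, 204–232.

Blagojević, P. V. M., Cohen, F. R., Crabb, M. C., Lück, W. and Ziegler, G. M. (2021). *Equivariant Cohomology of Configuration Spaces Mod 2: The State of the Art*. Lecture Notes in Mathematics 2282, Springer.

Brini, A. and Seregina, E. (2026). A nonlinear target-factor model with attention mechanism for mixed-frequency data. arXiv:2601.16274.

Ghysels, E. (2016). Macroeconomics and the reality of mixed frequency data. *Journal of Econometrics* 193, 294–314.

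Ghysels, E., Sinko, A. and Valkanov, R. (2007). MIDAS regressions: Further results and new directions. *Econometric Reviews* 26, 53–90.

Hedberg, T. (1971). The Kolmogorov superposition theorem. Appendix II in H. S. Shapiro, *Topics in Approximation Theory*. Lecture Notes in Mathematics 187, Springer.

Hirsch, M. W. (1976). *Differential Topology*. Springer.

Kahane, J.-P. (1975). Sur le théorème de superposition de Kolmogorov. *Journal of Approximation Theory* 13, 229–234.

Kolmogorov, A. N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR* 114, 953–956.

Leshno, M., Lin, V. Ya., Pinkus, A. and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 861–867.

Lin, J. and Michailidis, G. (2024). A multi-task encoder-dual-decoder framework for mixed frequency data prediction. *International Journal of Forecasting* 40, 942–957.

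Musin, O. R. (2012). Borsuk–Ulam type theorems for manifolds. *Proceedings of the American Mathematical Society* 140, 2551–2560.

Ostrand, P. A. (1965). Dimension of metric spaces and Hilbert's problem 13. *Bulletin of the American Mathematical Society* 71, 619–622.

Özaydin, M. (1987). Equivariant maps for the symmetric group. Preprint, University of Wisconsin–Madison.

Sternfeld, Y. (1985). Dimension, superposition of functions and separation of points, in compact metric spaces. *Israel Journal of Mathematics* 50, 13–53.

Volovikov, A. Yu. (1996). On a topological generalization of the Tverberg theorem. *Mathematical Notes* 59, 324–326.

Wagstaff, E., Fuchs, F. B., Engelcke, M., Osborne, M. A. and Posner, I. (2022). Universal approximation of functions on sets. *Journal of Machine Learning Research* 23(151), 1–56.

Wang, Y., Zhu, Q. and Li, G. (2026). Mixed-frequency time series forecasting via depth-separable neural networks. arXiv:2607.14771.
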